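# The Complexity of Provider Clustering by Fusion Penalty: A Classification of Link and Variance Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** case mix | clustering | computational complexity | fusion penalty | quasi-likelihood

## ABSTRACT

Health care providers can be clustered by adding a pairwise fusion penalty to a quasi-likelihood. We show that the link and variance functions decide the worst-case complexity of finding the best clustering to a given additive accuracy. We assume analytic link and variance functions, a fixed dispersion, a fixed number of covariates, and bounded data and parameters. Consider first the fits that have a bounded number of groups within one penalty range, with no limit on the total number of groups. With covariates, the best such fit can be found in polynomial time for three families: the identity link with variance $e^{\alpha\mu}$, the log link with variance $\mu^\alpha$, and the logit link with variance $\mu^\alpha(1-\mu)^{3-\alpha}$. Up to affine changes, every other choice is NP-hard, including logistic regression with one binary covariate. Minimization over all fits is NP-hard for every choice, even without covariates, but it is polynomial for the three families when provider volumes are bounded. For binary outcomes with risks of at most 30%, a tractable working variance keeps the logistic mean model and inflates the sandwich covariance, given the groups, by less than 3.3%.

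## 1 | Introduction

Regulators and patients often see the performance of hospitals and transplant centers summarized in tiers. When the tiers are defined by an optimization problem, it matters whether that problem can be solved. Otherwise a provider's rating may depend on the starting value of an algorithm.

Liu et al. (2024) define tiers by combining quasi-likelihood (Wedderburn 1974) with the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li 2001) on all pairs of provider effects. Following Ma and Huang (2017), they show that the oracle estimator is a local minimizer, and they compute by an iterative local method. Their framework leaves the link and the variance function to the analyst, and their procedure treats all choices alike. We ask: for which choices can the best fit be found?

Exact methods exist for related criteria. Univariate $k$-means and Bregman clustering can be solved by dynamic programming (Fisher 1958; Nielsen and Nock 2014). So can univariate problems that penalize gaps between ordered effects (Stokell, Shah, and Tibshirani 2021) or control the number of distinct effects (Behdin et al. 2026; Yu and Jin 2026). These methods work along the sorted group means. With an all-pairs penalty and unequal volumes, the optimal groups need not respect that order.

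Hardness is known for concave penalized regression with an arbitrary design (Chen et al. 2017). It is also known for a penalty that counts unequal pairs when each unit has an arbitrary table of costs (Gupta, Sarawagi, and Diwan 2009). Neither result covers the provider model, whose design is rigid and whose costs come from a single quasi-likelihood.

In this paper, we classify the link and variance functions under the conditions of Section 3. For fits with boundedly many groups in each penalty range, exactly three families remain tractable after case-mix adjustment, unless P = NP. The Poisson and logistic models of Liu et al. (2024) fall on opposite sides. We also prove that the unrestricted problem is NP-hard with no covariates at all, even for least squares. Finally, we show that changing the working variance moves the logistic mean model to the tractable side.

Section 2 states the problem and an algorithm. Section 3 gives the main results, Section 4 gives examples, and Section 5 considers the kidney transplant model. Section 6 discusses limitations. All proofs are in the Appendix.

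## 2 | Model and Estimation

### 2.1 | Model

Patient $j=1,\dots,n_i$ of provider $i=1,\dots,m$ has outcome $y_{ij}$ and covariates $\mathbf x_{ij}\in\mathbb R^p$. Let $N=\sum_i n_i$. The mean is $\mu(a_i+\mathbf x_{ij}^\top\boldsymbol\beta)$, where $\mu=g^{-1}$ is the inverse link, and the working variance is $\phi V(\mu)$. Define

$$u(\eta)=\frac{\mu'(\eta)}{\phi V(\mu(\eta))},\qquad \Theta(\eta)=\int_0^\eta u,\qquad B(\eta)=\int_0^\eta \mu u .$$

Apart from a term free of the parameters, one patient's negative log quasi-likelihood is $\ell(y,\eta)=B(\eta)-y\Theta(\eta)$. Write $L_i(a)=\sum_j\ell(y_{ij},a+\mathbf x_{ij}^\top\boldsymbol\beta)$. The objective of Liu et al. (2024) is

$$L(\boldsymbol a,\boldsymbol\beta)=\sum_{i}L_i(a_i)+\sum_{i<k}p_\gamma(|a_i-a_k|,\lambda).\tag{2.1}$$

With $\tau=(\gamma+1)\lambda^2/2$, the SCAD penalty is $p_\gamma(|t|,\lambda)=\tau\{1-\kappa_{\gamma\lambda}(t)\}$, where

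$$\kappa_D(t)=\chi_D\left\{(D-|t|)_+^2-(D/\gamma-|t|)_+^2\right\},\qquad \chi_D=\frac{1}{(1-\gamma^{-2})D^2}.\tag{2.2}$$

The function $\kappa_D$ is even, continuous, convex on $[0,\infty)$, and zero beyond $D$. By Pólya's criterion it is a positive semidefinite kernel.

A *fit* is a point $(\boldsymbol a,\boldsymbol\beta)\in[-A,A]^{m+p}$. Providers with equal effects form a group. Let $\mathcal F_r$ be the set of fits whose group values $c_1<\dots<c_K$ satisfy

$$c_{k+r}-c_k\ge\gamma\lambda\qquad(1\le k\le K-r),\tag{2.3}$$

and let $\mathcal F_\infty$ be the set of all fits. The class $\mathcal F_1$ consists of the well-separated fits with which oracle theory is concerned. Larger values of $r$ allow neighboring groups to shrink toward each other. The number of groups $K$ is not fixed.

The problem $\mathrm{FUSE}(r)$ is as follows. Given rational patient-level data, $\lambda$, and $\epsilon\in(0,1]$, find a fit in $\mathcal F_r$ whose objective is within $\epsilon$ of the minimum over $\mathcal F_r$. *Polynomial time* means polynomial in the input length and $1/\epsilon$.

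We call $(g,V)$ *shift-stable* if it is one of the following pairs for some real $\alpha$:

$$\begin{array}{ll} g(\mu)=\mu, & V(\mu)=e^{\alpha\mu};\\ g(\mu)=\log\mu, & V(\mu)=\mu^\alpha;\\ g(\mu)=\log\{\mu/(1-\mu)\},\quad & V(\mu)=\mu^\alpha(1-\mu)^{3-\alpha}.\end{array}\tag{2.4}$$

Invertible affine changes of the outcome and of the linear predictor, and constant multiples of $V$, are allowed.

### 2.2 | Estimation Procedure

Fix a finite $r$, a value of $\boldsymbol\beta$, and a grid $\mathcal C\subset[-A,A]$. A *profile* is a sequence $(c_k,s_k)_{k\le K}$ of increasing grid values satisfying (2.3), with proposed group sizes $s_k\in\{1,\dots,m\}$. Its heights and its cost are

$$H_k=\tau\sum_l s_l\kappa_{\gamma\lambda}(c_k-c_l),\qquad J=\frac{\tau m^2}{2}+\frac12\sum_k s_kH_k+\sum_i\min_k\{L_i(c_k)-H_k\}.\tag{2.5}$$

We minimize $J$ by a recursion over triangulations of a polygon, of the kind used by Klincsek (1980).

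The *label* of an entry is the string of $2r-1$ entries centered at it, padded with blanks beyond the ends of the profile. By (2.3), a label $v$ determines the value $c(v)$, size $s(v)$, and height $H(v)$ of its central entry. A label *follows* another if the two can belong to successive entries of a profile. It is *initial* if only blanks precede its center, and *final* if only blanks come after it. Profiles correspond exactly to chains of labels running from an initial label to a final one.

Put $\xi_i(v)=L_i(c(v))-H(v)$, and represent $v$ by the point $(\Theta(c(v)),B(c(v)),H(v))\in\mathbb R^3$. For $c(v_1)<c(v_2)<c(v_3)$, define

$$T(v_1,v_2,v_3)=\tfrac12s(v_2)H(v_2)-\sum_i\big[\min\{\xi_i(v_1),\xi_i(v_3)\}-\xi_i(v_2)\big]_++T_{12}+T_{23}.\tag{2.6}$$

Here $T_{12}$ is the smallest of the following candidates, or $+\infty$ if there are none:

- $0$, if $v_2$ follows $v_1$;
- $T(v_1,v,v_2)$, for each $v$ with $c(v_1)<c(v)<c(v_2)$ that lies on or below the plane through $v_1,v_2,v_3$.

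The term $T_{23}$ is defined in the same way from $v_2,v_3$ and the same plane. For $v_1$ initial and $v_3$ final, the total cost is

$$\frac{\tau m^2}{2}+\frac{s(v_1)H(v_1)+s(v_3)H(v_3)}{2}+\sum_i\min\{\xi_i(v_1),\xi_i(v_3)\}+T(v_1,v_2,v_3).\tag{2.7}$$

**ALGORITHM 1** | Global search over $\mathcal F_r$.

**Require:** The grid $\mathcal C$ specified in Appendix A.2.

For each $\boldsymbol\beta\in\mathcal C^p$:

1. Compute (2.6) in increasing order of $c(v_3)-c(v_1)$.
2. Minimize (2.7), compare with all profiles having $K\le2$, and recover the best profile.
3. Give provider $i$ a value $c_k$ that minimizes $L_i(c_k)-H_k$.

**Ensure:** The fit with the smallest objective among those found.

## 3 | Theoretical Properties

We use the following conditions.

(C1) The function $\mu$ is real analytic on $\mathbb R$ with $\mu'>0$, and $V$ is positive and analytic on the range of $\mu$. On each compact interval, $\mu$ and $V\circ\mu$ can be evaluated to accuracy $\epsilon$ in time polynomial in $1/\epsilon$.

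(C2) The dimension $p$ and the rational numbers $\gamma>2$, $\phi>0$, and $A>0$ are fixed. The tuning parameter lies in a fixed interval $(0,\lambda_{\max}]$.

(C3) The covariates lie in $[-1,1]^p$. The outcomes lie in a fixed interval $[y^-,y^+]$ with rational endpoints and $y^-<\mu(0)<y^+$.

Condition (C1) covers the identity, log, logit, probit, and complementary log-log links with their usual variances. The loss need not be convex.

**Theorem 3.1.** *Assume (C1)–(C3), and fix an integer $r\ge1$.*

*(i) If $p=0$ or $(g,V)$ is shift-stable, Algorithm 1 solves $\mathrm{FUSE}(r)$ in polynomial time.*

*(ii) Otherwise $\mathrm{FUSE}(r)$ is NP-hard. This holds with $\epsilon=1$, a single binary covariate, and outcomes in $\{y^-,y^+\}$.*

The difficulty in (ii) comes from case mix. For a shift-stable pair, two summaries of a provider's patients determine its loss up to a constant, whatever their covariates. For any other pair, two risk classes already require a third summary. That third degree of freedom is enough to encode a graph.

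**Theorem 3.2.** *Assume (C1)–(C3). For every $(g,V)$, the problem $\mathrm{FUSE}(\infty)$ is NP-hard. This holds with $\epsilon=1$, no covariates, and outcomes in $\{y^-,y^+\}$.*

Thus the restriction to finite $r$ cannot be removed from Theorem 3.1(i) unless P = NP. Both reductions use polynomially many patients and need only inverse polynomial precision. The next result shows that the restriction is automatic when volumes are bounded.

**Theorem 3.3.** *Under (C1)–(C3), there is a constant $C$, independent of the data and of $\lambda$, such that every minimizer of (2.1) over $\mathcal F_\infty$ lies in $\mathcal F_r$ for all $r\ge C\max_i n_i$. Hence, in case (i) of Theorem 3.1, $\mathrm{FUSE}(\infty)$ is solvable in polynomial time for each fixed bound on the volumes.*

Now suppose that the outcomes are independent Bernoulli variables following the logistic mean model. Let $\mathbf U$ be the design matrix of true group indicators and covariates, assumed to have full column rank. At the true means $\mu_{ij}$ and linear predictors $\eta_{ij}$, put $\mathbf W=\operatorname{diag}\{\mu_{ij}(1-\mu_{ij})\}$ and $\boldsymbol\Omega=\operatorname{diag}\{u(\eta_{ij})\}$. The quasi-likelihood refit on these groups has sandwich covariance

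$$\boldsymbol\Sigma=(\mathbf U^\top\mathbf W\boldsymbol\Omega\mathbf U)^{-1}\,\mathbf U^\top\mathbf W\boldsymbol\Omega^2\mathbf U\,(\mathbf U^\top\mathbf W\boldsymbol\Omega\mathbf U)^{-1}.$$

**Corollary 3.1.** *Assume (C2) and (C3), and take binary outcomes, the logit link, $p\ge1$, and a fixed finite $r$. Then $\mathrm{FUSE}(r)$ is NP-hard for $V=\mu(1-\mu)$ and polynomial for $V=\mu(1-\mu)^2$. For the latter choice, if all $\mu_{ij}\le\bar\mu<1$, then*

$$\boldsymbol\Sigma\preceq\left\{1+\frac{\bar\mu^2}{4(1-\bar\mu)}\right\}(\mathbf U^\top\mathbf W\mathbf U)^{-1}.$$

The last matrix is the inverse Fisher information. The loss of efficiency is therefore of second order in the largest risk.

## 4 | Examples

**Example 1.** Sorting the providers does not solve the problem. Take least squares with $\phi=1$, $\gamma=3$, $\lambda=1/4$, and $A=2$, so that $\tau=1/8$. Twenty providers have 100 patients each and mean outcome 0. Provider 21 has 100 patients and mean 1. Provider 22 has one patient, with outcome 2. Write the loss as $\sum_i n_i(a_i-\bar y_i)^2/2$.

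The fit with $a_{21}=1$ and all other effects 0 lies in $\mathcal F_1$ and costs $2+21/8<5$. Grouping provider 21 with any of the first twenty costs at least 25. A fit in $\mathcal F_1$ that separates both providers 21 and 22 from all twenty costs at least $40/8=5$. The optimum over $\mathcal F_1$ therefore groups the highest mean with a lowest one and leaves out the middle one.

**Example 2.** Table 1 applies Theorem 3.1 to familiar models.

**TABLE 1** | Complexity of $\mathrm{FUSE}(r)$ for fixed finite $r$ and $p\ge1$.

| Link | Variance function | Complexity |
|---|---|---|
| Identity | $1$ | Polynomial |
| Log | $\mu$ (Poisson, quasi-Poisson) or $\mu^2$ (gamma) | Polynomial |
| Log | $\mu+\mu^2/k$ (negative binomial) | NP-hard |
| Logit | $\mu(1-\mu)$ or $\mu^2(1-\mu)^2$ | NP-hard |
| Logit | $\mu(1-\mu)^2$ or $\{\mu(1-\mu)\}^{3/2}$ | Polynomial |
| Probit or complementary log-log | Any satisfying (C1) | NP-hard |

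The two tractable logit losses have appeared for other reasons. They are the calibration loss of Tan (2020) and the exponential loss of boosting (Friedman, Hastie, and Tibshirani 2000).

## 5 | Application

Liu et al. (2024) fit a risk-adjusted logistic model to 5332 kidney recipients at 133 centers, with 485 events. That model belongs to the NP-hard class, although this does not imply that their particular data set is difficult.

With $V=\mu(1-\mu)^2$ and $\phi=1$, the patient loss becomes $(1-y)e^\eta-y\eta$, up to a constant. Apart from terms free of $a$,

$$L_i(a)=E_ie^a-O_ia,\qquad O_i=\sum_j y_{ij},\qquad E_i=\sum_j(1-y_{ij})\exp(\mathbf x_{ij}^\top\boldsymbol\beta).$$

The center effects remain on the log odds scale. The overall event rate is 9.1%. Corollary 3.1 bounds the variance inflation by 1.033 if no individual risk exceeds 30%, and by 1.125 if none exceeds 50%. We have not reanalyzed the registry data or checked these bounds on the risks.

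## 6 | Discussion

A working variance can be changed without changing the mean model. We have shown that such a change can turn an NP-hard clustering problem into a polynomial one, and we have identified all the choices for which this happens under (C1)–(C3).

The results concern the worst case. The reductions use small $\lambda$ and very unequal volumes, so they do not conflict with good performance on well-separated groups. Algorithm 1 has a running time of high degree and has not been implemented. We hold $\phi$ fixed, whereas Liu et al. (2024) update it during fitting. Corollary 3.1 concerns estimation given the groups and does not address classification error.

Two questions remain open. One is whether logistic fusion with covariates is still hard when volumes are bounded. The other is whether Theorem 3.2 holds for equal, growing volumes.

## Appendix

### A.1 | The Three Families

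Let $\mathcal U=\operatorname{span}\{u,\mu u\}$, a space of dimension two. The translation argument below is classical; compare Ferguson (1962).

**Lemma A.1.** *If $(g,V)$ is shift-stable, then $\mathcal U$ is invariant under translation. Otherwise there are arbitrarily small rational $\beta_0>0$ for which $\mathcal U$ and its translate by $\beta_0$ span a space of dimension at least three.*

*Proof.* Affine changes preserve translation invariance. For the first pair in (2.4), $\mathcal U$ is spanned by $e^{-\alpha\eta}$ and $\eta e^{-\alpha\eta}$. For the other two, it is spanned by $e^{(1-\alpha)\eta}$ and $e^{(2-\alpha)\eta}$. These spaces are invariant.

Conversely, suppose that $\mathcal U$ is invariant under all sufficiently small positive rational shifts. Difference quotients show that it is closed under differentiation. It is therefore the solution space of a second-order linear differential equation with constant coefficients. Nonreal characteristic roots are impossible because $u>0$ on $\mathbb R$.

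For a double root $-\alpha$, positivity gives $u\propto e^{-\alpha\eta}$, and then $\mu$ is affine.

For distinct roots, rescale $\eta$ so that they are $1-\alpha$ and $2-\alpha$. Then $u=e^{(1-\alpha)\eta}(C_1+C_2e^\eta)$ with $C_1,C_2\ge0$. After reflecting $\eta$ and renaming $\alpha$ if necessary, $C_1>0$. If $C_2=0$, then $\mu$ is affine in $e^\eta$. If $C_2>0$, shift $\eta$ to make $C_1=C_2$; then $\mu$ is affine in $e^\eta/(1+e^\eta)$.

In each case, $V(\mu)\propto\mu'/u$ gives (2.4). ∎

### A.2 | Proof of Theorem 3.1(i)

*Step 1: The grid.* Let $\Delta_0=\epsilon/(CN^2)$ for a large constant $C$. Put $\Delta=\Delta_0$ if $\gamma\lambda\le\Delta_0$, and $\Delta=\gamma\lambda/\lceil\gamma\lambda/\Delta_0\rceil$ otherwise. Then $\Delta_0/2\le\Delta\le\Delta_0$. Let $\mathcal C=(-A+\Delta\mathbb Z)\cap[-A,A]$.

Rounding every coordinate of a fit down to $\mathcal C$ changes $L$ by at most $\epsilon/2$. Rounding also preserves $\mathcal F_r$. In the first case, all grid fits lie in $\mathcal F_1$. In the second, $\gamma\lambda$ is a multiple of $\Delta$, so a difference of at least $\gamma\lambda$ remains at least $\gamma\lambda$.

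*Step 2: Profiles.* Fix $\boldsymbol\beta$ and a profile, and assign the providers as in Algorithm 1. The resulting fit lies in $\mathcal F_r$. If $t_k$ providers receive $c_k$, its penalty is

$$\frac\tau2\Big\{m^2-\sum_{k,l}t_kt_l\kappa_{\gamma\lambda}(c_k-c_l)\Big\}.$$

Hence

$$J=L(\boldsymbol a,\boldsymbol\beta)+\frac\tau2\sum_{k,l}(s_k-t_k)(s_l-t_l)\kappa_{\gamma\lambda}(c_k-c_l)\ge L(\boldsymbol a,\boldsymbol\beta).$$

Conversely, the values and sizes of any grid fit in $\mathcal F_r$ form a profile with $J\le L$. A profile minimizing $J$ therefore yields an optimal grid fit.

*Step 3: The recursion.* The curve $z(c)=(\Theta(c),B(c))$ is the graph of a strictly convex function, since $dB/d\Theta=\mu$ is increasing. For $K\ge3$, the points $z(c_1),\dots,z(c_K)$ are thus the vertices of a convex polygon, in order. Moreover $L_i'\in\mathcal U$, directly if $p=0$ and by Lemma A.1 otherwise. So $L_i(c)$ is an affine function of $z(c)$.

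Unfolding (2.6) and (2.7) gives a minimum over profiles together with triangulations of their polygons. The plane condition says that the piecewise affine interpolant of the heights is concave across every diagonal, and hence concave. Every profile has such a triangulation, obtained from the upper convex hull of its points in $\mathbb R^3$. For any such triangulation, the interpolant of $\xi_i$ is convex.

Build the triangulation from the side joining the first and last vertices, one triangle at a time. Suppose that $v_2$ is attached along the side $v_1v_3$, and put $x=\min\{\xi_i(v_1),\xi_i(v_3)\}$.

If $\xi_i(v_2)\ge x$, the minimum of $\xi_i$ over the vertices present does not change. If $\xi_i(v_2)<x$, consider any other earlier vertex $v$. The segment $v_2v$ crosses $v_1v_3$, where the interpolant is at least $x$. Convexity gives $\xi_i(v)\ge x$, so the previous minimum was $x$.

In both cases the minimum falls by exactly $[x-\xi_i(v_2)]_+$. Summing over triangles and providers shows that the unfolded cost equals $J$.

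*Step 4: Time and precision.* There are at most $(m|\mathcal C|+1)^{2r-1}$ labels, and the recursion examines quadruples of labels. The number of operations is therefore polynomial.

Replace the points $z(c)$ and the coefficients of the affine functions $L_i$ by rational approximations. The coefficients can be found by interpolation at three fixed points. Successive chord slopes along the grid differ by at least a constant times $\Delta$. Inverse polynomial accuracy thus preserves strict convexity and changes the objective by at most $\epsilon/4$. Steps 2 and 3 apply exactly to the rounded problem, and the total error is at most $\epsilon$. ∎

### A.3 | Encoding a Discrete Problem in Provider Data

Let $q$ and $D$ be positive integers. Write $[q]=\{1,\dots,q\}$, $I=\{2-D,\dots,q+D-1\}$, and $\kappa=\kappa_D$.

**Lemma A.2.** *(a) The matrix $\{\kappa(v-w)\}_{v,w\in[q]}$ has smallest eigenvalue at least $1/(2D^2)$.*

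*(b) The function $U_0(t)=\sum_{w\in I}\kappa(t-w)$ takes a constant value $U_*$ on $[q]$, and for all real $t$,*

$$U_0(t)\le U_*-\frac{\min\{\operatorname{dist}(t,[q]),1/2\}}{3D^2}.$$

*Proof.* (a) For $D=1$ the matrix is the identity. For $D\ge2$, let $\omega_k=\kappa(k-1)-2\kappa(k)+\kappa(k+1)$, which is nonnegative for $k\ge1$. On the integers, $\kappa(v)=\sum_{k=1}^D\omega_k(k-|v|)_+$, so

$$\sum_{v\in\mathbb Z}\kappa(v)e^{\mathrm iv\theta}=\sum_{k=1}^D\omega_k\frac{\sin^2(k\theta/2)}{\sin^2(\theta/2)}.$$

Since $\kappa''=2\chi_D$ on $(D-1,D)$, both $\omega_{D-1}$ and $\omega_D$ are at least $\chi_D\ge D^{-2}$. Also,

$$|\sin(\theta/2)|\le|\sin(D\theta/2)|+|\sin((D-1)\theta/2)|.$$

The Fourier series is therefore at least $1/(2D^2)$, which bounds the eigenvalues.

(b) The function $\bar U(t)=\sum_{w\in\mathbb Z}\kappa(t-w)$ is even, has period one, and is convex on $[0,1]$. It dominates $U_0$ and equals it on $[q]$. By convexity of $\kappa$ between consecutive integers,

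$$\bar U(0)-\bar U(\tfrac12)\ge\tfrac12\kappa(D-1)-\kappa(D-\tfrac12)\ge\frac1{6D^2}.$$

Indeed, the middle expression is $\chi_D/4$ for $D\ge2$ and $1/2-\chi_1/4$ for $D=1$. Convexity now gives the claim when $\operatorname{dist}(t,[q])\le1/2$. For other $t$, some integer outside $I$ is within $D-1/2$ of $t$. Then

$$U_0(t)\le\bar U(0)-\kappa(D-\tfrac12)\le U_*-\frac1{4D^2}.\qquad∎$$

For point masses, put $\langle\delta_s,\delta_t\rangle=\kappa(s-t)$, and extend this bilinearly. A *lattice problem of degree $d$* has a finite set $E$ of items, positive integer masses $M_e$, and rational costs $f_e=S+P_e$ on $[q]$. The function $S$ is arbitrary but common to all items, and each $P_e$ is a polynomial of degree at most $d$. The value of the problem is

$$Z=\min_{z\in[q]^E}\Big\{\sum_eM_ef_e(z_e)-\tfrac12\Big\|\sum_eM_e\delta_{z_e}\Big\|^2\Big\}.\tag{A.1}$$

Let $n$ bound the description length, $q$, $D$, $|E|$, the masses, $|S|$, and the absolute values of the coefficients.

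**Lemma A.3.** *In each of the following cases, $Z$ can be computed to within $1/n$ in time polynomial in $n$, using one call to the stated problem with $\epsilon=1$ and outcomes in $\{y^-,y^+\}$.*

*(a) The degree is 2, and the call is to $\mathrm{FUSE}(\infty)$ without covariates.*

*(b) The degree is 3, $D=1$, the pair $(g,V)$ is not shift-stable, and the call is to $\mathrm{FUSE}(r)$ with one binary covariate, for any $r\ge1$.*

*Proof.* Here and below, a *large* number is a sufficiently large polynomial in the size of the problem. We choose large integers $1/h$, $b_0$, $R$, and $n_0$, in that order. Real constants are needed only to inverse polynomial accuracy, which (C1) supplies through Riemann sums and finite differences.

In case (a), put $\mathcal X=\{0\}$ and ignore $\beta$. In case (b), put $\mathcal X=\{0,1\}$ and take a small $\beta_0$ from Lemma A.1.

*Step 1: Costs.* A patient type $(y,x)\in\{y^-,y^+\}\times\mathcal X$ has loss $a\mapsto\ell(y,a+x\beta_0)$. The derivatives of these losses span a space of dimension at least $d$. By analyticity, the Wronskian of $d$ independent derivatives is nonzero at some rational $a_0$ near zero. We may assume that $a_0,\beta_0\in(-A,A)$ and that $\mu(a_0+x\beta_0)\in(y^-,y^+)$ for $x\in\mathcal X$. There are then fixed linear combinations of type losses satisfying

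$$\psi_j(a)=\text{const}+(a-a_0)^j+O(|a-a_0|^{d+1}),\qquad j=1,\dots,d.$$

Put $c(t)=a_0+ht$ and $\lambda=Dh/\gamma$. Two providers at $c(s)$ and $c(t)$ incur the penalty $\tau\{1-\kappa(s-t)\}$.

In $P_e$, drop the constant and replace each power $t^j$ by $h^{-j}\psi_j$. Then add, for every $e$, the same large multiple of the sum of all type losses. The result $F_e$ is a combination of type losses with positive, polynomially bounded coefficients. Since $h^{-j}\psi_j(c(v))=\text{const}+v^j+O(hq^{d+1})$ on $[q]$, taking $1/h$ large gives

$$|F_e(c(v))-f_e(v)-S_1(v)-C_e|\le\frac1{10n^3},\qquad v\in[q].\tag{A.2}$$

Here $C_e$ is a constant, and $S_1$ is polynomially bounded and common to all items.

By Lemma A.2(a), the equations $\sum_{w\in[q]}b'_w\kappa(v-w)=S_1(v)$, $v\in[q]$, have a polynomially bounded solution. Put $b'_w=0$ for $w\notin[q]$, and define

$$U(t)=\sum_{w\in I}(b_0+b'_w)\kappa(t-w).$$

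For large $b_0$ all coefficients are positive. On $[q]$ we have $U=S_1+b_0U_*$.

*Step 2: Data.* Create two kinds of providers.

- For each item $e$, create $RM_e$ *free* providers. Their patient counts by type are the coefficients of $\tau RF_e$, rounded up.
- For each $w\in I$, create $\lceil R(b_0+b'_w)\rceil$ *anchors*. For each $x\in\mathcal X$, an anchor has $n_0$ patients whose outcomes sum to $n_0\mu(c(w)+x\beta_0)+O(1)$.

The total number of patients is polynomial in $n$.

*Step 3: Fixing the anchors and $\beta$.* For an anchor at $w$, the loss of risk class $x$ has derivative

$$n_0u(\eta)\{\mu(\eta)-\mu(c(w)+x\beta_0)\}+O(1).$$

Put $\rho_i=|a_i-c(w)|+|\beta-\beta_0|$. By integration and compactness, the anchor's loss exceeds its value at $(c(w),\beta_0)$ by at least $C_1n_0\rho_i^2-C_2\rho_i$, for positive constants $C_1,C_2$.

The other terms of $L$ have a polynomial Lipschitz constant $\Lambda$ that does not depend on $n_0$. Resetting every anchor to its $c(w)$, and $\beta$ to $\beta_0$, therefore raises $L$ by at most

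$$\sum_{\text{anchors}}\{(\Lambda+C_2)\rho_i-C_1n_0\rho_i^2\}\le\frac{m(\Lambda+C_2)^2}{4C_1n_0}\le1$$

for large $n_0$.

*Step 4: The free providers.* After this reset, write $a_i=c(t_i)$ for a free provider belonging to item $e(i)$. For a computable constant $C_0$,

$$\frac{L-C_0}{\tau R^2}=\frac1R\sum_i\{F_{e(i)}(c(t_i))-U(t_i)\}-\frac12\Big\|\frac1R\sum_i\delta_{t_i}\Big\|^2+\text{error}.\tag{A.3}$$

The error comes from rounding the counts. It is uniformly at most $1/R$ times a polynomial independent of $R$. Take $R$ large enough that it is at most $1/(10n)$ and that $\tau R^2\ge5n$.

Move one $t_i$ to its nearest point of $[q]$, through a distance $\rho\le2A/h$. By Lemma A.2(b), the term involving $b_0U_0$ falls by at least $b_0\min(\rho,1/2)/(3D^2R)$. The other main terms of (A.3) change by at most $\Lambda'\rho/R$, where $\Lambda'$ is polynomial and independent of $b_0$ and $R$. For large $b_0$, the main terms are therefore minimized with every $t_i\in[q]$.

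For such fits, let $Rm_{ev}$ be the number of free providers of item $e$ placed at $v$. By (A.2), the main terms equal a known constant plus

$$\sum_{e,v}m_{ev}f_e(v)-\tfrac12\Big\|\sum_{e,v}m_{ev}\delta_v\Big\|^2,$$

to within $1/(10n)$. This function is concave on the product of simplices $\{m_{ev}\ge0,\ \sum_vm_{ev}=M_e\}$. Its minimum is attained at a vertex and equals $Z$.

Absorb the known constant into $C_0$. Every fit then satisfies

$$L\ge C_0+\tau R^2\{Z-1/(5n)\}-1,$$

while some fit with all effects in $a_0+h\mathbb Z$ satisfies

$$L\le C_0+\tau R^2\{Z+1/(5n)\}.$$

If $D=1$, then $h=\gamma\lambda$, and the latter fit lies in $\mathcal F_1\subset\mathcal F_r$. In both cases, the objective of the returned fit determines $Z$ to within $1/n$. ∎

### A.4 | Proof of Theorem 3.1(ii)

Maximum cut is NP-hard on cubic graphs (Yannakakis 1978). We reduce it to an orientation problem with concave costs, similar to that of Cardinal, Fiorini, and Joret (2008). The squared polynomial below is the standard device for showing that cyclic polytopes are neighborly (Gale 1963).

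Take a cubic graph on $[q]$ with edge set $E$, and let $D=1$. For $e=\{v,v'\}$, put $M_e=1$ and

$$f_e(t)=|E|^2(t-v)^2(t-v')^2.$$

The quartic term is common to all edges, so this is a lattice problem of degree 3.

If some $z_e$ is not an endpoint of $e$, the objective in (A.1) is at least $|E|^2/2$. Otherwise it is negative. An optimal $z$ therefore orients each edge toward one of its endpoints. With indegrees $s_v$, the objective is

$$-\tfrac12\sum_vs_v^2=\tfrac12\sum_vs_v(3-s_v)-\tfrac32|E|.$$

The first term on the right counts the *mixed* vertices, meaning those that are neither sources nor sinks.

Given a cut, direct all cut edges from the first side to the second, and the other edges arbitrarily. Every mixed vertex is the head of an uncut edge on the first side or the tail of one on the second. So there are at most as many mixed vertices as uncut edges.

Conversely, given an orientation, put the sources on one side and the sinks on the other. Add the mixed vertices one at a time, each to a side containing at most one of its neighbors. There are then at most as many uncut edges as mixed vertices.

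The two minima agree, so $Z=-\operatorname{maxcut}-|E|/2$. Lemma A.3(b) with $n\ge3$ completes the proof. If $p>1$, set the other covariates to zero. ∎

### A.5 | Proof of Theorem 3.2

By Lemma A.3(a), it suffices to encode an NP-hard problem in a lattice problem of degree 2.

*Step 1: Binary choices.* A *chord* $e$ is a pair of integers $v_e<v'_e$. Take a family of chords in $[q]$, with positive integer masses $M_e$, that is noncrossing: no two satisfy $v_e<v_f<v'_e<v'_f$. We show that a lattice problem of degree 2 can express

$$\max_{\sigma\in\{\pm1\}^E}\Big\{\Big\|\sum_e\sigma_eM_e(\delta_{v_e}-\delta_{v'_e})\Big\|^2+\sum_e\theta_e\sigma_e\Big\}\tag{A.4}$$

for any polynomially bounded rational $\theta_e$.

Let $Q_e(t)=(t-v_e)(t-v'_e)$. For $f\ne e$, either both ends of $e$ lie in $[v_f,v'_f]$ or neither lies in its interior. So there is a sign $\varsigma_{ef}$ with $\varsigma_{ef}Q_f\le0$ at both ends of $e$. Put $\varsigma_{ee}=0$ and

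$$\Psi_e=\sum_f\big(|Q_f|+\varsigma_{ef}Q_f\big).$$

This is a common function plus a quadratic. It vanishes at the ends of $e$ and is at least $|Q_e|\ge1$ at all other integers.

Let $f_e$ be a large common multiple of $\Psi_e$ plus an affine function. Every optimal $z_e$ is then an end of $e$, so

$$\delta_{z_e}=\tfrac12(\delta_{v_e}+\delta_{v'_e})+\tfrac12\sigma_e(\delta_{v_e}-\delta_{v'_e})$$

for some sign $\sigma_e$. The affine functions, which are chosen before the large multiple, can produce any linear term in $\sigma$. Thus $Z$ is a known constant minus one eighth of (A.4).

*Step 2: One sign controls a whole measure.* Let $\nu_1,\nu_2,\dots$ be finitely many nonzero signed measures with integer weights on the positive integers. Suppose that each has finite support lying entirely to the left of the next. We show that (A.4) can express, up to a known constant,

$$\max_{\sigma}\Big\{\Big\|\sum_s\sigma_s\nu_s\Big\|^2+\sum_s\theta_s\sigma_s\Big\}.\tag{A.5}$$

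List all support points as $x_1<\dots<x_k$. Introduce *remote sites* $w_l=x_k+(2k+1-l)D$ for $1\le l\le2k$. Assign $w_{2j-1}$ and $w_{2j}$ to the measure containing $x_j$. Create the following chords.

- Join $x_j$ to $w_{2j}$ if its weight is positive, and to $w_{2j-1}$ if it is negative. The mass is the absolute weight.
- Join consecutive remote sites of the same measure by chords of a large mass $M$.

Chords of the first kind are nested, and those of the second kind cross nothing.

Each remote site is at least $D$ from every other site. It therefore contributes to the squared norm in (A.4) only the square of the signed sum of its incident masses. This square is largest when those signs agree, and is smaller by at least $4M$ otherwise. The remaining terms are bounded independently of $M$. Hence the signs agree at every remote site in any maximizer.

A chord has opposite signs at its two ends. The signs thus alternate along the remote sites of $\nu_s$, which leaves exactly two configurations. They place $\nu_s$ and $-\nu_s$ on the original support. A linear term on one chord supplies $\theta_s\sigma_s$. This gives (A.5).

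*Step 3: Planar independent sets.* Computing the independence number of a planar graph is NP-hard (Garey, Johnson, and Stockmeyer 1976). As in Barahona (1982), we express it through pairwise products of signs and linear terms.

Take a planar graph with $k$ edges and no isolated vertices. By Tamassia and Tollis (1986), it has a drawing, computable in polynomial time, with the following properties. The vertices are disjoint horizontal segments. Each edge is a vertical segment that joins its two vertices and meets no other vertex. After slightly extending the horizontal segments, perturbing the edges, and ranking the coordinates, the edges occupy distinct columns $1,\dots,k$. The heights are integers between 0 and $2k$.

Let $D=\lceil20\gamma k\rceil$ and $\pi_x=\delta_{x-1}-2\delta_x+\delta_{x+1}$. For each edge $j$ and each integer height $l$ that it covers, create a *port* $\pi_x$ at $x=l(D+1)+10j$. We have

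$$\langle\pi_x,\pi_{x+t}\rangle=\kappa(t-2)-4\kappa(t-1)+6\kappa(t)-4\kappa(t+1)+\kappa(t+2).$$

This equals $\chi_D$ at $t=D+1$. Since $\kappa$ is piecewise quadratic, it vanishes for $t$ in

$$[2,\,D/\gamma-2]\ \cup\ [D/\gamma+2,\,D-2]\ \cup\ [D+2,\,\infty).$$

Distinct ports at the same height have their distance in the first interval. Ports at adjacent heights in different columns have their distance in the second or third. Ports whose heights differ by at least two have their distance in the third. Thus only consecutive ports on the same edge interact.

Make each interior port of an edge a separate measure. For each vertex, form one measure by adding the ports at the lower ends of edges on its segment and subtracting those at the upper ends. No edge passes through a vertex segment, so these measures have ordered supports, as Step 2 requires.

Along an edge from a lower vertex $v$ to an upper vertex $v'$, the port signs run from $\sigma_v$ to $-\sigma_{v'}$. Each consecutive pair contributes $2\chi_D$ times the product of its signs. Maximizing over the interior signs leaves a constant minus $2\chi_D\sigma_v\sigma_{v'}$.

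Write $\sigma_v=2\zeta_v-1$ with $\zeta_v\in\{0,1\}$. With suitable linear terms on the vertex signs, (A.5) becomes a known constant plus

$$8\chi_D\max_\zeta\Big\{\sum_v\zeta_v-\sum_{\text{edges }vv'}\zeta_v\zeta_{v'}\Big\}.$$

The maximum is the independence number, because deleting an endpoint of an edge inside the chosen set never lowers the expression. Hence $Z$ is a known constant minus $\chi_D$ times that number. All sizes are polynomial in $k$, and Lemma A.3(a) with $n\ge3D^2$ recovers the independence number. ∎

### A.6 | Proof of Theorem 3.3

Fix a minimizer. Let $w\ge1$, with $w=O(\max_in_i)$, bound all $|L_i'|$ and $|L_i''|$ on $[-A,A]$. For a group $G$ with value $c$, let $\bar L$ be the average of its losses, and let

$$\Phi(t)=\sum_{k\notin G}p_\gamma(|t-a_k|,\lambda).$$

Then $c$ minimizes $\bar L+\Phi$ on $[-A,A]$. Near $c$, each term of $\Phi$ is differentiable and concave. Those with $\lambda<|a_k-c|<\gamma\lambda$ have second derivative $-1/(\gamma-1)$. For an interior value $c$, minimality therefore gives

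$$\#\{k:\lambda<|a_k-c|<\gamma\lambda\}\le b:=(\gamma-1)w.\tag{A.6}$$

Take a closed interval of length $\lambda$ containing an interior group value. By symmetry, assume that it meets $[0,A]$. Let $c$ be its largest interior group value, and let $c'$ be the smallest group value in $[c-\lambda,c]$. Let $s$ count the providers in $(c',c'+\lambda]$. The interval contains at most $s+2$ group values.

Providers in $[c'-\lambda,c')$ lie in $[c-2\lambda,c-\lambda)$. Since $\gamma>2$, (A.6) shows that there are at most $b$ of them. Applying (A.6) also at $c'$, at most $2b$ providers lie in $(c'-\gamma\lambda,c')$; there are none if $c'=-A$. The group at $c'$ can move to the right, so its functions $\bar L$ and $\Phi$ satisfy

$$\bar L'(c')\ge-\Phi'(c')\ge\lambda(s-2b).$$

If $\lambda\ge A/(\gamma+3)$, this gives $s\le2b+(\gamma+3)w/A$.

Otherwise, $c'\ge-2\lambda$ implies that the group can move left by $(\gamma+1)\lambda$ within the box. At most $s+2b$ other providers are closer than $\gamma\lambda$ to $c'$, so this move raises $\Phi$ by at most $\tau(s+2b)$. Taylor's theorem and minimality give

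$$0\le-2\tau(s-2b)+(\gamma+1)w\tau+\tau(s+2b),$$

so $s\le6b+(\gamma+1)w$.

Every interval of length $\lambda$, and hence every interval of length $\gamma\lambda$, thus contains $O(w)$ group values. This proves (2.3) for $r\ge C\max_in_i$. The last assertion follows from Theorem 3.1(i). ∎

### A.7 | Proof of Corollary 3.1

The complexity statements follow from Theorem 3.1. The bound is a matrix Kantorovich inequality (Marshall and Olkin 1990), whose short proof we include.

Here $u\propto1/(1-\mu)$. Rescaling $\boldsymbol\Omega$ does not change $\boldsymbol\Sigma$, so we may take its entries in $[1,\varrho]$, where $\varrho=1/(1-\bar\mu)$. Then $\boldsymbol\Omega^2\preceq(1+\varrho)\boldsymbol\Omega-\varrho\mathbf I$.

Change basis so that $\mathbf U^\top\mathbf W\mathbf U=\mathbf I$, and put $\mathbf M=\mathbf U^\top\mathbf W\boldsymbol\Omega\mathbf U$. We obtain

$$\boldsymbol\Sigma\preceq(1+\varrho)\mathbf M^{-1}-\varrho\mathbf M^{-2}\preceq\frac{(1+\varrho)^2}{4\varrho}\,\mathbf I=\left\{1+\frac{\bar\mu^2}{4(1-\bar\mu)}\right\}\mathbf I.\qquad∎$$
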